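\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\rl}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\tg}{\tilde g}

\title{The Complexity of Constructing Optimal Optimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of finding the fixed-step first-order method with the best worst-case guarantee, the problem that Branch-and-Bound Performance Estimation Programming (BnB-PEP) attacks by global optimization. We show that it is hard already for reducing the value of a smooth convex function. The problem is strongly NP-hard when the only restriction is that some stepsizes vanish. When the stepsizes range over a given linear subspace, it is NP-hard to tell whether the subspace contains a method nearly as fast as the optimized gradient method or no method appreciably better than not moving. When they range over a given polytope, the problem is complete for the existential theory of the reals, and hence equivalent to general quadratically constrained quadratic programming. In contrast, we prove that the nonconvexity is benign when the stepsizes are unrestricted. For both the function value and the gradient norm, every stationary point of the $N$-step design problem attains the globally optimal value of some horizon $n\le N$.
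\end{abstract}

\section{Introduction}

The performance estimation problem (PEP) of Drori and Teboulle \cite{DT14} turned the worst-case analysis of a given first-order method into a semidefinite program (SDP). Choosing the method that minimizes this worst case is a second, \emph{outer}, problem, and it is nonconvex. It has been solved analytically in several important setups \cite{KF16,TD23,GJP26}. To treat the others, Das Gupta, Van Parys, and Ryu \cite{BnB} introduced BnB-PEP. Their methodology writes the outer problem as a quadratically constrained quadratic program (QCQP), computes a local solution, and then certifies or improves it by spatial branch-and-bound.

However, it has remained unclear whether the outer problem is really hard. General QCQPs are NP-hard, but those arising here are very special: once the function class and the performance measure are fixed, the only input is the set of admissible stepsizes. The numerical evidence points both ways. The local solve in \cite{BnB} was usually reported to be optimal or nearly so. Yet certification took days for $25$ steps, and Kamri, Hendrickx, and Glineur \cite{KHG25} later found gradient descent schedules that beat some of those reported as globally optimal.

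\paragraph{Contribution.}
This work shows that the outer problem is hard, and that in the basic smooth convex setups the difficulty comes from restricting the stepsizes. Table~\ref{tab} summarizes the results. The three hardness theorems use one fixed function class, performance measure, and initial condition, namely those of Nesterov's method. Linear restrictions are common in method design. For instance, \cite[\S6.1]{BnB} sets the momentum terms to zero and \cite[\S6.3]{BnB} sets all stepsizes equal. The fourth theorem shows that, without restrictions, a stationary point is globally optimal as soon as it beats the best method with one step fewer.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Admissible stepsizes & The outer problem & \\
\midrule
Sparsity pattern & is strongly NP-hard & Theorem~\ref{thm:sparse}\\
Linear subspace & is NP-hard to approximate better than by not moving & Theorem~\ref{thm:linear}\\
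Polytope & is $\exists\rl$-complete & Theorem~\ref{thm:etr}\\
Unrestricted & has only optimal $n$-step values as stationary values & Theorem~\ref{thm:benign}\\
\bottomrule
\end{tabular}
\caption{Results for smooth convex minimization with a bound on the initial distance.}\label{tab}
\end{table}

\subsection{Prior work}

Taylor, Hendrickx, and Glineur \cite{THG17} proved that the inner SDP is exact. The optimized gradient method (OGM) \cite{DT14,KF16} solves the unrestricted outer problem for the function value \cite{Dro17}. Kim, Ryu, and Das Gupta \cite{KRD26} found lemniscate acceleration for the gradient norm. Grimmer, Jo, and Park \cite{GJP26} proved that each of these two methods is the unique global optimum of its outer problem. Their work is the closest to ours in technique. They factor the matrix of multipliers into triangular M-matrices. The vectors of \S\ref{sec:chain} are a block form of that elimination, and the inequalities that open \S\ref{sec:sound} are their lower bound argument. We go further in two directions: we prove a quantitative stability result in the presence of parallel queries and unbounded stepsizes, and we treat all stationary points.

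Among restricted classes, gradient descent is the best understood. The silver rate of Altschuler and Parrilo \cite{AP25} is now known to be optimal in order \cite{YL26,JH26}, and \cite{KHG25} observed numerically a non-global local minimum with two steps.

To our knowledge, no hardness result for the outer problem was known. The discussions in \cite{BnB,KHG25} appeal to the hardness of general QCQPs and matrix inequalities. Blondel and Tsitsiklis \cite{BT97} proved hardness of structured controller design, and Sharma \cite{Sha26} of data-driven stepsize tuning. In those problems the plant or the training instances are part of the input and carry the reduction. Theorem~\ref{thm:benign} has an analogue in linear quadratic Gaussian control, where stationary points that are minimal controllers are globally optimal \cite{TZL23}.

\subsection{Organization}

In \S\ref{sec:setup}, we state the outer problem and the results we cite. In \S\ref{sec:flows}, we view a convergence proof as a flow and attach a Markov chain to it. In \S\ref{sec:sparse}, we prove hardness for sparsity patterns. In \S\ref{sec:linear}, we treat subspaces and polytopes. In \S\ref{sec:benign}, we determine the stationary values of the unrestricted problem. No proof relies on a computer.

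\section{Background and problem setup}\label{sec:setup}

Write $[a:b]=\{a,\dots,b\}$, $I=[0:N]$, and $I^\star=I\cup\{\star\}$. Write $e_i$ for the unit vectors, $\ones$ for the all-ones vector, and $(t)_+=\max\{t,0\}$. Inequalities and scalar functions are applied to vectors entrywise.

\paragraph{Fixed-step first-order methods.}
Throughout, $f\colon\rl^d\to\rl$ is convex, has a $1$-Lipschitz gradient, and has a minimizer $x_\star$. Unless stated otherwise, we translate so that $x_\star=0$ and $f(x_\star)=0$. A fixed-step first-order method (FSFOM) generates
\[
x_i=x_{i-1}-\sum_{j<i}h_{i,j}\,g_j=x_0-\sum_{j<i}\overline h_{i,j}\,g_j,\qquad g_j=\nabla f(x_j),\quad i\in[1:N].
\]
The arrays $h$ and $\overline h$ are linear functions of each other. We identify the set $\cM_N$ of all such methods with the space of arrays $h$.

\paragraph{Worst-case performance.}
The performance measure is
\[
\cE=f(x_N)-f(x_\star)\quad(\text{case }\kappa=1)\qquad\text{or}\qquad \cE=\tfrac12\|g_N\|^2\quad(\text{case }\kappa=0).
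\]
In \S\ref{sec:sparse} and \S\ref{sec:linear} we always take $\kappa=1$. Let $\cR(h)$ be the supremum of $\cE$ over all $d$, all $f$, and all $x_0$ with $\|x_0-x_\star\|\le1$. For $\cS\subseteq\cM_N$, the outer problem is
\[
\cR^\star(\cS)=\inf_{h\in\cS}\cR(h).
\]

\paragraph{Optimal unrestricted methods.}
Let $A_{-1}=0$ and, for $k,n\ge0$,
\begin{equation}\label{eq:AT}
A_k=A_{k-1}+1+\sqrt{1+2A_{k-1}},\qquad T_n=A_{n-1}+\tfrac12+\sqrt{\tfrac14+A_{n-1}}.
\end{equation}
Thus $(A_k-A_{k-1})^2=2A_k$ and $(T_n-A_{n-1})^2=T_n$. We have $A_0=2$, $A_1=3+\sqrt5$, and $T_n\sim n^2/2$.

\begin{lem}[{\cite{KF16,Dro17,KRD26}, \cite[Theorems 1.1 and 1.3]{GJP26}}]\label{lem:known}
If $\kappa=1$, then $\cR^\star(\cM_n)=1/(2T_n)$, and OGM attains this value. For $n=1$, OGM is $x_1=x_0-\frac32g_0$ and the value is $1/8$. If $\kappa=0$, then $\cR^\star(\cM_n)=1/(2\Omega_n^2)$, where $\Omega_n>0$ and $1=\rho_0>\dots>\rho_{n+1}=0$ are the unique solution of
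\begin{equation}\label{eq:lemni}
\Omega_n(\rho_i-\rho_{i+1})^2=\rho_i(1-\rho_{i+1}^2),\qquad i\in[0:n].
\end{equation}
\end{lem}

\paragraph{Hard problems.}
Given a list of three-element subsets (triples) of $[1:n]$, the following two questions are NP-complete \cite[SP4, LO4]{GJ79}.
\begin{itemize}
\item \emph{Two-coloring:} can $[1:n]$ be colored with two colors so that no triple is monochromatic?
\item \emph{Exact hitting:} does some $t\in\{0,1\}^n$ sum to $1$ over every triple?
\end{itemize}
The class $\exists\rl\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the real solvability of a system of rational polynomial equations and inequalities. Feasibility of a QCQP is $\exists\rl$-complete, and so is the solvability of quadratic equations in $[0,1]^n$. (Rescale the problem ETR-INV of \cite{AAM22}.)

\section{Inner-dual variables as flows}\label{sec:flows}

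\subsection{Certificates}

\paragraph{Interpolation argument.}
Let $W$ be the lower triangular matrix with $W_{i,i}=1$ and $W_{i,j}=\overline h_{i,j}$ for $j<i$. Define
\[
u_i=x_i-g_i=x_0-\sum_jW_{i,j}g_j,\qquad \phi_i=f(x_i)-\tfrac12\|g_i\|^2,\qquad u_\star=g_\star=0,\quad\phi_\star=0.
\]
Then $\cE=\kappa\phi_N+\frac12\|g_N\|^2$. In these variables, the interpolation theorem reads as follows.

\begin{lem}[{\cite[Theorem 4]{THG17}}]\label{lem:interp}
The data $x_0$ and $\{g_i,\phi_i\}_{i\in I}$ arise from running $h$ on some $f$ if and only if
\[
Q_{i,j}:=\phi_i-\phi_j-\ip{g_j}{u_i-u_j}\ge0,\qquad i,j\in I^\star.
\]
\end{lem}

\paragraph{Dualization.}
Let $\lambda_{i,j}\ge0$ for $i,j\in I^\star$, with $\lambda_{i,i}=0$. Define $K\in\rl^{I\times I}$ by $K_{j,j}=\sum_{i\in I^\star}\lambda_{i,j}$ and $K_{j,i}=-\lambda_{i,j}$ for $i\ne j$. Let $c=K\ones$, so that $c_j=\lambda_{\star,j}$. For $F>0$, we call $(\lambda,F)$ a \emph{certificate} for $h$ if
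\begin{gather}
(K^\top\ones)_i=\lambda_{i,\star}+\kappa F(e_N)_i,\qquad i\in I,\label{eq:flow}\\
Z:=KW+W^\top K^\top-cc^\top-Fe_Ne_N^\top\succeq0.\label{eq:Z}
\end{gather}
Regard $\lambda_{i,j}$ as a flow from node $i$ to node $j$. Then \eqref{eq:flow} says that flow is conserved at every node of $I$, except that $N$ absorbs $\kappa F$. Under \eqref{eq:flow}, expanding gives
\begin{equation}\label{eq:identity}
\tfrac12\|x_0\|^2-F\cE=\sum_{i,j}\lambda_{i,j}Q_{i,j}+\tfrac12\Big\|x_0-\sum_jc_jg_j\Big\|^2+\tfrac12\sum_{i,j}Z_{i,j}\ip{g_i}{g_j}.
\end{equation}
So a certificate proves $\cR(h)\le1/(2F)$. We need the following form of strong duality (compare \cite[Proposition 2.2]{GJP26}).

\begin{lem}\label{lem:dual}
If $\cR(h)<1/(2F)$, then $h$ has a certificate $(\lambda,F)$ with $\lambda_{i,j}>0$ for all $i\ne j$.
\end{lem}
\begin{proof}
Consider the closed convex cone of pairs consisting of $\phi$ and a Gram matrix of $(x_0,g_0,\dots,g_N)$ with all $Q_{i,j}\ge0$. By Lemma~\ref{lem:interp}, its nonzero elements have $x_0\ne0$. Hence the linear functional $\Phi=\frac12\|x_0\|^2-F\cE$ is positive on them, and $\Phi$ lies in the interior of the dual cone. The dual cone is the closure of the convex cone $\mathcal C$ generated by the $Q_{i,j}$ and the sums of squares. A convex set has the same interior as its closure, so $\Phi-\delta\sum_{i\ne j}Q_{i,j}\in\mathcal C$ for some $\delta>0$. Matching the coefficients of $\phi$ gives \eqref{eq:flow}, and then \eqref{eq:identity} gives \eqref{eq:Z}.
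\end{proof}

\subsection{The Markov chain of a certificate}\label{sec:chain}

Fix a certificate. Let $S$ be the set of nodes of $I$ that are connected to $\star$ in the undirected graph of positive multipliers. Then $N\in S$. Otherwise the indicator $v$ of the component of $N$ would satisfy $Kv=0$ and $c^\top v=0$. By \eqref{eq:flow} we would get $\kappa=0$ and $K^\top v=0$, and so $v^\top Zv=-F<0$. The matrix $K$ does not couple $S$ with $I\setminus S$, and the vectors below are supported on $S$.

\paragraph{Maximum principle.}
The \emph{chain} moves from $i\in S$ to $j\in I^\star$ with probability $\lambda_{i,j}/K_{i,i}$. It stops on reaching $\star$, and it stops at $N$ with the remaining probability $\kappa F/K_{N,N}$. It stops almost surely, because a set of nodes that it cannot leave has no outflow, hence no inflow, and so is not connected to $\star$. Consequently, every principal submatrix of $K$ within $S$ has a nonnegative inverse. This gives the \emph{maximum principle}: if $v\ge0$ on $S\setminus J$, and $K^\top v\ge0$ on $J$ (or $Kv\ge0$ on $J$), then $v\ge0$ on $S$.

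We call $v$ \emph{harmonic} at $i$ if $(K^\top v)_i=0$. This means that $v_i$ is the expected value of $v$ after one step, with value $0$ upon stopping.

\paragraph{Levels.}
Suppose $I$ is partitioned into consecutive blocks, called levels $0,\dots,D$, with level $D$ equal to $\{N\}$. Let $\pi^k$ vanish below level $k$ and solve $K^\top\pi^k=Fe_N$ on the levels $\ge k$. Put $\pi^{D+1}=0$ and
\[
v^k=\pi^k-\pi^{k+1},\qquad r^k=Fe_N-K^\top\pi^{k+1},\qquad X_k=\ones^\top r^k,\qquad\Delta_k=X_k-X_{k-1}.
\]
Then $r^{-1}=0$ and $r^D=Fe_N$. For $k<D$, the vector $r^k$ is supported on the levels $\le k$, where $r^k_i=\sum_j\lambda_{i,j}\pi^{k+1}_j\ge0$. Moreover,
\begin{equation}\label{eq:vk}
K^\top v^k=r^k-r^{k-1},\qquad c^\top v^k=\Delta_k,\qquad v^k\ge0,
\end{equation}
where the last claim follows from the maximum principle. If $\kappa=1$, then $K^\top\ones\ge Fe_N$, and therefore $\sum_kv^k=\pi^0\le\ones$.

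\section{Sparsity patterns make the outer problem NP-hard}\label{sec:sparse}

A \emph{sparsity pattern} is a set $\cS\subseteq\cM_N$ defined by requiring specified entries $h_{i,j}$ to vanish. It records which gradients each step may use, and its description contains no numerical data.

\begin{thm}\label{thm:sparse}
There is an absolute constant $C_0$ such that, given a sparsity pattern $\cS\subseteq\cM_N$, it is NP-hard to approximate $\cR^\star(\cS)$ within a factor $1+N^{-C_0}$.
\end{thm}

\subsection{The reduction}

Let $E_3,\dots,E_D$ be triples in $[1:n]$, with $D\ge3$, and let $N=n+D-1$. Level $0$ is $\{0\}$ and level $1$ is $[1:n]$. For $k\in[2:D]$, level $k$ is the single index $\hat k=n+k-1$. We call these last indices the \emph{backbone}. Define $\cS$ by requiring $h_{i,j}=0$ unless
\begin{itemize}
\item $i\in[1:n]$ and $j=0$, or
\item $i=\hat2$, or
\item $i=\hat k$ with $k\ge3$, and $j$ lies in $E_k$ or in the backbone.
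\end{itemize}
Each query of level $1$ can be a copy of either of the first two iterates of OGM. Each later step of OGM needs both of the corresponding gradients, and it has to find them in its triple.

\begin{prop}\label{prop:red}
(i) If the triples are two-colorable, then $\cR^\star(\cS)\le1/(2T_D)$.
(ii) There is an absolute constant $C$ such that, with $\epsilon=N^{-C}$, the triples are two-colorable whenever $\cR^\star(\cS)<1/(2(T_D-\epsilon))$.
\end{prop}

Since $T_D=O(N^2)$ and \eqref{eq:AT} can be evaluated to polynomially many digits in polynomial time, Theorem~\ref{thm:sparse} follows.

To prove (i), let $y_0=x_0,y_1,\dots,y_D$ be the iterates of $D$-step OGM. For $a\in[1:n]$, set $x_a=y_0$ or $x_a=y_1$ according to the color of $a$. This uses only $g_0$. Every triple now supplies both $\nabla f(y_0)$ and $\nabla f(y_1)$, so the pattern permits $x_{\hat k}=y_k$ for all $k\ge2$.

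\subsection{Extracting a coloring from a convergence proof}\label{sec:sound}

We prove (ii). A nearly optimal method may place the queries of level $1$ anywhere on a line, and it may combine their gradients with huge coefficients. We therefore read the coloring off the certificate, not off the stepsizes.

Let $F=T_D-\epsilon$. Take $h\in\cS$ with $\cR(h)<1/(2F)$ and the certificate of Lemma~\ref{lem:dual}, for which $S=I$. Call a quantity \emph{bounded} if its magnitude is at most $N^{O(1)}$, and \emph{negligible} if it is at most $N^{O(1)}\sqrt\epsilon$. Write $a\approx b$ if $a-b$ is negligible. The implied exponents are absolute and do not depend on $C$. We take $C$ so large that every negligible quantity below has magnitude less than $1/(100N)$.

Write $Z(v,w)=v^\top Zw$ and $Z(v)=Z(v,v)$, so that
\begin{equation}\label{eq:bil}
Z(v,w)=(K^\top v)^\top Ww+(K^\top w)^\top Wv-(c^\top v)(c^\top w)-Fv_Nw_N.
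\end{equation}
By the pattern, if $v$ vanishes below level $k$, then so does $Wv$, and $Wv=v$ on level $k$. Hence, if $w$ is harmonic on the levels $\ge k$,
\begin{equation}\label{eq:cross}
Z(v^k,w)=(r^k-r^{k-1})^\top Ww-\Delta_k\,c^\top w-Fv^k_Nw_N.
\end{equation}

\paragraph{Every level is nearly tight.}
Let $\beta_k=(r^k)^\top(\ones-v^k)\ge0$. By \eqref{eq:vk}, $(K^\top v^k)^\top Wv^k=(r^k)^\top v^k=X_k-\beta_k$. So \eqref{eq:bil} gives
\begin{equation}\label{eq:slack}
\begin{aligned}
2X_k-\Delta_k^2&=Z(v^k)+2\beta_k+F(v^k_N)^2,\qquad k<D,\\
F-\Delta_D^2&=Z(v^D)+F(1-v^D_N)^2.
\end{aligned}
\end{equation}
All terms on the right are nonnegative. Thus $X_0,\dots,X_{D-1}$ and $F=X_D$ satisfy the recursions \eqref{eq:AT} with ``$\le$''. Both recursion maps have slope at least $1$, so
\[
0\le A_0-X_0\le\dots\le A_{D-1}-X_{D-1}\le T_D-F=\epsilon.
\]
It follows that $\Delta_k\ge1$ and that the left sides of \eqref{eq:slack} are $O(N\epsilon)$. By the Cauchy--Schwarz inequality for $Z\succeq0$,
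\begin{equation}\label{eq:CS}
Z(v^k,w)\approx0\quad\text{whenever $Z(w)$ is bounded.}
\end{equation}
We also get $v^0_0\approx1$ and $\beta_1\approx0$. For $k\ge2$, using $\sum_jv^j\le\ones$, we get
\begin{equation}\label{eq:conc}
\|r^k-X_ke_{\hat k}\|_1\approx0,\qquad v^k_{\hat k}\approx1,\qquad v^j_{\hat k}\approx0\quad(j\ne k).
\end{equation}

\paragraph{Controlling the stepsizes.}
First, the backbone block $B$ of $W$ is bounded. Indeed, for $j,k\ge2$, the number $(r^k)^\top Wv^j$ is $0$ if $k<j$ and $X_j-\beta_j$ if $k=j$. If $k>j$, it is bounded, as we see by summing \eqref{eq:cross} with $w=v^j$ over the levels $j+1,\dots,k$. These numbers form the matrix product $(r^k_{\hat l})_{k,l}\,B\,(v^j_{\hat l})_{l,j}$, whose outer factors have bounded inverses by \eqref{eq:conc}.

Next, consider the averages $s_k=\sum_{a=1}^nr^k_aW_{a,0}$. Equations \eqref{eq:cross} and \eqref{eq:CS} with $k=1$ and $w=v^0$ give
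\begin{equation}\label{eq:s1}
(r^1)^\top v^0+v^0_0s_1=(r^1)^\top Wv^0\approx X_0+\Delta_1X_0.
\end{equation}
Since $0\le(r^1)^\top v^0\le\beta_1$, the number $s_1$ is positive and bounded.

We claim that $s_k\approx0$ for $k\ge2$. Let $z$ vanish at node $0$, satisfy $K^\top z=r^k$ on level $1$, and be harmonic on the backbone. Since $0\le r^k\le r^1$ on level $1$, the maximum principle gives $0\le z\le v^1$. The mass $\tau=\sum_{a=1}^nr^k_a$ is negligible by \eqref{eq:conc}. We have $(K^\top z)_0\le0$ and $\tau+(K^\top z)_0=c^\top z\ge0$, so $(K^\top z)_0$ and $c^\top z$ are negligible. Also $Z(z)\le2\tau$, so $Z(z,v^0)\approx0$. In the expansion \eqref{eq:bil} of $Z(z,v^0)$, the second term vanishes and the last two are negligible. Therefore
\[
0\approx(K^\top z)^\top Wv^0=(K^\top z)_0v^0_0+\sum_{a=1}^nr^k_av^0_a+v^0_0s_k,
\]
which proves the claim.

\paragraph{Momentum must pass through every triple.}
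Call $w$ a \emph{probe} if it is harmonic on the backbone, $0\le w\le2(v^0+v^1)$, and $Z(w)$ is bounded. Define the linear functional
\[
m(w)=X_1\,c^\top w-(r^1)^\top Ww=X_1\,c^\top w-(r^1)^\top w-s_1w_0.
\]
It is bounded on probes, and \eqref{eq:s1} gives $m(v^0)\approx X_0^2-X_0\approx2$.

\begin{lem}\label{lem:probe}
If a probe $w$ vanishes on some triple $E_k$, then $m(w)\approx0$.
\end{lem}
\begin{proof}
By \eqref{eq:conc}, $w$ is negligible on the backbone. For $l\ge2$, summing \eqref{eq:cross} over the levels $2,\dots,l$ and using \eqref{eq:CS} gives
\[
(r^l)^\top Ww\approx X_l\,c^\top w-m(w).
\]
Levels $0$ and $1$ contribute $\sum_{i=0}^nr^l_iw_i+s_lw_0\approx0$ to the left side. What remains is a linear system for the backbone entries of $Ww$. Its right side is bounded, and its matrix differs negligibly from $\operatorname{diag}(X_l)$. Hence
\begin{equation}\label{eq:momentum}
(Ww)_{\hat l}\approx c^\top w-m(w)/X_l,\qquad l\in[2:D].
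\end{equation}
On the other hand, for $i=\hat k$,
\[
(Ww)_i-(Ww)_{i-1}=w_i-w_{i-1}+\sum_jh_{i,j}w_j\approx0.
\]
Here only backbone indices $j$ contribute, by the pattern and the hypothesis, and their stepsizes are bounded because $B$ is. Thus $m(w)(1/X_{k-1}-1/X_k)\approx0$, and the second factor is at least $1/F^2$.
\end{proof}

\paragraph{Two probes with disjoint supports.}
From now on, we specify vectors on $[0:n]$ and extend them harmonically to the backbone. This extension preserves inequalities, and it reproduces $v^0$ and $v^1$. Let $\widehat K$ be the Schur complement of $K$ onto $[0:n]$. For such vectors,
\[
[v,w]:=(K^\top v)^\top w=v^\top\widehat Kw.
\]
If $w_0=0$, then $Ww=w$ on $[0:n]$, so \eqref{eq:bil} gives
\begin{equation}\label{eq:energy}
Z(w)+(c^\top w)^2\le2[w,w].
\end{equation}
Like $K$, the matrix $\widehat K$ has nonpositive off-diagonal entries and nonnegative row and column sums. Hence $[w,w]\ge0$ for all $w$. We also have the rearrangement inequality of Willems and Brockett \cite{WB68}:
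\begin{equation}\label{eq:WB}
[v,w]\ge0\quad\text{if $v,w\ge0$ are nondecreasing functions of one vector on $[0:n]$.}
\end{equation}
Indeed, such $v$ and $w$ are nonnegative combinations of indicators of nested sets. For two nested indicators, \eqref{eq:WB} follows from the row sums or the column sums.

Fix $\delta=10^{-3}$ and let $p=v^0/v^0_0$. Then $K^\top p=de_0$ with $d=X_0/v^0_0\le3$. The maximum principle gives $p+\pi^1\le\ones$, so $p+v^1\le\ones$. Therefore
\[
w^0=(p-\delta)_+,\qquad w^1=(v^1-1+\delta)_+/\delta
\]
have disjoint supports in $[0:n]$. We show that both are probes with $m\ge1$.

We have $0\le w^1\le v^1$. Applying \eqref{eq:WB} to $v^1-\delta w^1=\min\{v^1,1-\delta\}$ and $w^1$ gives
\[
\delta[w^1,w^1]\le[v^1,w^1]=(r^1)^\top w^1\le X_1.
\]
So $w^1$ is a probe by \eqref{eq:energy}. Since $\ones-w^1\le(\ones-v^1)/\delta$ on $[0:n]$ and $\beta_1\approx0$, we have $(r^1)^\top w^1\approx X_1$. Hence
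\[
0\approx Z(v^1,w^1)\approx X_1+[w^1,v^1]-\Delta_1c^\top w^1.
\]
As $[w^1,v^1]\ge0$ by \eqref{eq:WB}, up to a negligible error $m(w^1)$ is at least $X_1(X_1/\Delta_1-1)\approx1+\sqrt5$.

For $w^0$, let $q=\min\{p,\delta\}$ and $z=q-\delta p$. Then $w^0=(1-\delta)p-z$, with $z\ge0$ and $z_0=0$. Applying \eqref{eq:WB} to $p-q$ and $q$ gives $[q,q]\le[p,q]=d\delta$. So
\[
[z,z]\le2[q,q]+2\delta^2[p,p]\le12\delta.
\]
By \eqref{eq:energy}, $Z(z)$ is bounded. Since $Z(p)$ is bounded and $0\le w^0\le2v^0$, the vector $w^0$ is a probe. Again by \eqref{eq:energy}, $m(z)\le X_1c^\top z\le6\sqrt{24\delta}<0.93$. Since $m(p)\approx2$, we get $m(w^0)\ge1$.

\paragraph{The coloring.}
Give $a\in[1:n]$ color $1$ if $w^1_a>0$, and color $0$ otherwise. The probe $w^1$ vanishes on any triple of color $0$, and the probe $w^0$ vanishes on any triple of color $1$. By Lemma~\ref{lem:probe}, neither kind of triple exists. This proves Proposition~\ref{prop:red} and Theorem~\ref{thm:sparse}.\qed

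\medskip\noindent\textbf{Remark.}
Theorem~\ref{thm:sparse} also holds for zeros imposed on $\overline h$ instead of $h$, with the same pattern. In that case, a probe vanishing on $E_k$ has $(Ww)_{\hat k}\approx0$, so \eqref{eq:momentum} gives $m(w)\approx X_kc^\top w$. Since $m(w)\le X_1c^\top w$ and $X_k\ge X_1+1$, we again get $m(w)\approx0$.

\section{General linear constraints}\label{sec:linear}

\subsection{Subspaces admit no nontrivial approximation}

Every linear subspace $\cS$ contains the method $h=0$, which does not move and has $\cR(0)=1/2$. Hence $(1+o(1))/N^2=\cR^\star(\cM_N)\le\cR^\star(\cS)\le1/2$. The two extremes are hard to tell apart.

\begin{thm}\label{thm:linear}
Fix $\epsilon\in(0,1/4)$. Given a rational linear subspace $\cS\subseteq\cM_N$, it is NP-hard to distinguish
\[
\cR^\star(\cS)\le(1+\epsilon)\,\cR^\star(\cM_N)\qquad\text{from}\qquad\cR^\star(\cS)\ge\tfrac12-\epsilon.
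\]
\end{thm}

\paragraph{A fast method with rational stepsizes.}
We use a generalized OGM in the sense of \cite{KF18}. For a horizon $M$, let $c_k=k+2$ for $k<M$ and $c_M=0$. Put $X_k=c_0+\dots+c_k$, $F=X_M=M(M+3)/2$, and
\[
W_{k,j}=c_j-(c_j-1)X_j/X_k,\qquad j\le k.
\]
Take $\lambda_{\star,k}=c_k$, $\lambda_{k,k+1}=X_k$, and all other multipliers zero. Then $(KW)_{k,j}=c_kc_j$ for $j<k$. So $Z$ is diagonal, with entries $2X_k-c_k^2=k$ for $k<M$ and last entry $F$. This method therefore has $\cR\le1/(M(M+3))$. Also $W\ge0$ and $\sum_{j<k}W_{k,j}\le F$.

\paragraph{The subspace.}
Take an instance of exact hitting on $[1:n]$, padded with unused elements so that $n$ is large. Let $M=n^2$ and $\Lambda=192n^2F^2$. The parameters are the pairs $(s,t)\in\rl\times\rl^n$ such that $t$ sums to $s$ over every triple. With $y_0=x_0$, define
\[
y_k=x_0-s\sum_{j<k}W_{k,j}\nabla f(y_j),\qquad z(\tau)=x_0-\tau g_0.
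\]
The method queries $y_1,\dots,y_{M-1}$, the point $z(s)$, and the points $z(t_a)$ and $z(s-t_a)$ for $a\in[1:n]$. It outputs
\[
x_N=y_M-\Lambda s\,\zeta,\qquad \zeta=\sum_{a=1}^n\Big(\nabla f(z(t_a))+\nabla f(z(s-t_a))-g_0-\nabla f(z(s))\Big).
\]
Here $N=M+2n+1$. The array $\overline h$ is linear in $(s,t)$, so these methods form a subspace $\cS$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
If $t\in\{0,1\}^n$ is an exact hitting, take $s=1$. Then $\zeta=0$ for every $f$, so $\cR^\star(\cS)\le1/M^2=(1+o(1))\cR^\star(\cM_N)$.

Suppose there is no exact hitting, and fix $(s,t)$. If $|s|\le1/(nF)$, take $f(x)=x^2/2$ and $x_0=1$. Then $\zeta=0$, and induction gives $|y_k-1|\le2|s|F\le2/n$. So $\cR\ge\frac12(1-2/n)^2$.

Now let $|s|>1/(nF)$. Some $t_a/s$ is at distance at least $1/3$ from $\{0,1\}$, since otherwise rounding $t/s$ would give an exact hitting. On $\rl$, let
\[
\omega(x)=\min\{\tfrac12,|x|,|x+s/4|\},\qquad \omega_\pm(x)=\int_0^x(\pm\omega')_+ .
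\]
The functions $\omega_\pm$ are nondecreasing, $1$-Lipschitz, and at most $1$ in magnitude, and $\omega_+-\omega_-=\omega$. Define convex functions $f_\pm$ by
\[
f_\pm'(x)=\tfrac12\max\{-1,\min\{1,x+\tfrac12\}\}+\tfrac12\omega_\pm(x),
\]
and start at $x_0=0$. Both derivatives are $1$-Lipschitz, are at most $1$ in magnitude, and vanish somewhere in $[-\frac12,0]$. Both give $g_0=1/4$, so $z(\tau)=-\tau/4$. Since $\omega\ge0$ vanishes at $z(0)$ and $z(s)$, the two values of $\zeta$ differ by at least $\frac12\min\{\frac12,\frac{|s|}{12}\}\ge1/(24nF)$. For one of the two functions, therefore, $|\zeta|\ge1/(48nF)$, and
\[
|x_N|\ge\Lambda|s||\zeta|-|y_M|\ge4nF|s|-F|s|>3.
\]
Since $|f_\pm'(x)|\ge\frac12$ for $|x|\ge\frac32$, this gives $\cR\ge\frac34$.
\end{proof}

\subsection{Polytopes encode arbitrary QCQPs}

BnB-PEP reduces the outer problem to a QCQP. We now give a reduction in the other direction.

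\begin{thm}\label{thm:etr}
(i) Given a rational polynomial $p$ of degree at most $4$, one can construct in polynomial time an injective rational affine map $t\mapsto h(t)\in\cM_N$ and a rational number $C$ such that
\[
C+p(t)\ge1\quad\text{and}\quad\cR(h(t))=\tfrac18\big(C+p(t)\big)^2\qquad\text{for all }t\in[0,1]^n.
\]
(ii) Given a rational polytope $\cS\subseteq\cM_N$ and a rational number $r$, deciding whether some $h\in\cS$ has $\cR(h)\le r$ is $\exists\rl$-complete.
\end{thm}
\begin{proof}
(i) Apply the identity $-\tau_1\cdots\tau_k=-1+\sum_l\tau_1\cdots\tau_{l-1}(1-\tau_l)$ to the monomials of $p$ with negative coefficients. This gives $C+p=1+\sum_\nu b_\nu P_\nu$, where $b_\nu\ge0$ and each $P_\nu$ is a product $\tau_1\cdots\tau_k$, possibly empty, of factors of the form $t_a$ or $1-t_a$. For each product, the method computes
\[
\zeta_0=g_0,\qquad\zeta_l=\nabla f(x_0+\tau_l\zeta_{l-1})-g_0\quad(l\in[1:k]),
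\]
and we write $\zeta^\nu=\zeta_k$. It then sets
\[
y=x_0+\sum_\nu b_\nu\zeta^\nu,\qquad x_N=y-\tfrac32\nabla f(y).
\]
Each $\zeta_l$ is a combination of gradients with constant coefficients, so the stepsizes are affine in $t$. Inserting the unused queries $x_0+t_ag_0$ makes the map injective.

For $t\in[0,1]^n$, smoothness gives $\|\zeta^\nu\|\le P_\nu(t)\|x_0\|$, so $\|y\|\le C+p(t)$. By Lemma~\ref{lem:known}, $f(x_N)\le\|y\|^2/8$. All these inequalities are equalities for $f(x)=x^2/2$ and $x_0=1$.

(ii) Given quadratic equations $q_i(t)=0$, apply (i) to $p=\sum_iq_i^2$, and take $\cS=h([0,1]^n)$ and $r=C^2/8$. This proves hardness. For membership, note that by Lemma~\ref{lem:interp}, $\cR(h)$ is the finite value of a feasible SDP whose data are affine in $h$. Ramana \cite{Ram97} associates with any such SDP an explicit dual SDP of polynomial size that attains the same value. So $\cR(h)\le r$ if and only if this dual has a feasible point with objective at most $r$. Writing its positive semidefinite matrices as $PP^\top$ gives a system of polynomial equations and inequalities of polynomial size.
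\end{proof}

\section{Stationary points of the unrestricted outer problem}\label{sec:benign}

Now let all stepsizes be free, and let $\kappa\in\{0,1\}$. By Lemma~\ref{lem:dual}, the outer problem is
\begin{equation}\label{eq:outer}
\text{maximize }F\quad\text{over }h\in\cM_N,\ \lambda\ge0,\ F>0,\quad\text{subject to \eqref{eq:flow} and \eqref{eq:Z}.}
\end{equation}
Up to scaling and a Schur complement, this is the problem of \cite{BnB} before the Cholesky substitution.

\paragraph{Stationarity conditions.}
Attach the multiplier $\phi$ to \eqref{eq:flow}. Attach to \eqref{eq:Z} one half of the Gram matrix of vectors $g_0,\dots,g_N$. Define $x_0=\sum_jc_jg_j$, and define $u_i$ and $Q_{i,j}$ as in \S\ref{sec:flows}. Letting matrices act on lists of vectors, put
\[
\xi=K^\top g,\qquad\eta=Ku,\qquad\text{so that}\quad\eta_b=\sum_{i\in I^\star}\lambda_{i,b}(u_b-u_i).
\]
The derivative of the Lagrangian with respect to $\lambda_{i,j}$ is $-Q_{i,j}$, and its derivative with respect to $W_{i,j}$ is $\ip{\xi_i}{g_j}$. Complementarity in \eqref{eq:Z} reads $Zg=0$. Accordingly, we call a feasible point \emph{stationary} if, for some $g\ne0$ and some $\phi$,
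\begin{gather}
Q_{i,j}\ge0,\qquad\lambda_{i,j}Q_{i,j}=0,\qquad i,j\in I^\star,\label{eq:S1}\\
\ip{\xi_i}{g_j}=0\quad(j<i),\qquad\eta=W^\top\xi-Fe_Ng_N.\label{eq:S2}
\end{gather}
These follow from the Fritz John conditions, because $g=0$ would force $\phi=0$ and then force all multipliers to vanish. So every Karush--Kuhn--Tucker point and every local solution of \eqref{eq:outer} is stationary \cite[\S3.1]{BS00}.

\begin{thm}\label{thm:benign}
Let $\kappa\in\{0,1\}$. Every stationary point $(h,\lambda,F)$ of \eqref{eq:outer} satisfies
\[
\cR(h)=\frac1{2F}=\cR^\star(\cM_n)\qquad\text{for some }n\in[0:N].
\]
In particular, if $\cR(h)<\cR^\star(\cM_{N-1})$, then $h$ is globally optimal.
\end{thm}

The same conclusion holds for every local minimizer $h$ of $\cR$ with all $h_{i,i-1}\ne0$. Indeed, the inner dual is then attained \cite[Theorem 6]{THG17}, and an optimal certificate gives a local solution of \eqref{eq:outer}. Horizons $n<N$ cannot be excluded, since inserting unused copies of $x_0$ directly after $x_0$ preserves stationarity.

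\subsection{The worst case at a stationary point}

By \eqref{eq:S1} and Lemma~\ref{lem:interp}, the multipliers describe a run of $h$. Since $g\ne0$, we have $x_0\ne0$. The right side of \eqref{eq:identity} vanishes, so $F\cE=\frac12\|x_0\|^2$ and $\cR(h)=1/(2F)$. Moreover $g_N\ne0$, since otherwise $Q_{\star,N}\ge0$ would give $\cE\le0$.

\paragraph{Gradients and hitting probabilities.}
Let $\tg_k$ be the component of $g_k$ orthogonal to $g_0,\dots,g_{k-1}$, and let $\gamma_k=\|\tg_k\|^2$. The function $j\mapsto\ip{g_j}{\tg_k}$ vanishes for $j<k$, and by \eqref{eq:S2} it is harmonic for $j>k$. If $k\notin S$, it therefore vanishes on $S$. From now on, all nodes other than $\star$ are taken in $S$. We obtain
\begin{equation}\label{eq:gram}
g_j=\sum_kp^k_j\,\tg_k,
\end{equation}
where $p^k_j$ is the probability that the chain started at $j$ first enters $[0:k]$ at $k$. Call $k$ \emph{active} if $\gamma_k>0$. Put
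\[
p_k=p^k_N,\qquad y_k=c^\top p^k,\qquad d_k=(K^\top p^k)_k>0.
\]
Use the notation of \S\ref{sec:chain} with each index as its own level, and let $Y_k=\pi^{k+1}_N$. Then $Y_k>0$ for $k<N$, and $Y_N=0$. We have $v^k=t_kp^k$, where
\begin{equation}\label{eq:tk}
t_k=Y_{k-1}\cdot\Pr(\text{the chain started at $k$ reaches $N$ within $[k:N]$}).
\end{equation}
Hence
\begin{equation}\label{eq:incr}
X_k-X_{k-1}=t_ky_k,\qquad Y_{k-1}-Y_k=t_kp_k,\qquad r^k_k=t_kd_k.
\end{equation}
Write $\overline X_k=(X_{k-1}+X_k)/2$, which is nondecreasing in $k$, and $\overline Y_k=(Y_{k-1}+Y_k)/2$, which is positive and nonincreasing.

\begin{lem}\label{lem:active}
If $k$ is active, then
\begin{gather}
y_k^2+Fp_k^2=2d_k,\label{eq:tight}\\
\omega_k:=\ip{u_N}{\tg_k}=\frac{\gamma_k}F\big(\overline X_ky_k-F\,\overline Y_kp_k\big).\label{eq:omega}
\end{gather}
\end{lem}
\begin{proof}
Let $z_j=\ip{u_j}{\tg_k}/\gamma_k$. By the definition of $u$ and by \eqref{eq:S2},
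\begin{equation}\label{eq:zk}
z_j=y_k\ \ (j<k),\qquad z_k=y_k-1,\qquad Kz=d_ke_k-Fp_ke_N\ \text{ on }[k:N].
\end{equation}
The vector $K^\top p^k$ is supported on $[0:k]$ and sums to $y_k$. Evaluating $(p^k)^\top Kz$ in two ways gives $d_k-Fp_k^2=y_k^2-d_k$, which is \eqref{eq:tight}. Evaluating $(\pi^{k+1})^\top Kz$ in two ways gives $-FY_kp_k=Fz_N-X_ky_k+t_kd_k$. Substituting \eqref{eq:tight} and \eqref{eq:incr} yields \eqref{eq:omega}.
\end{proof}

\paragraph{Shortcuts.}
A \emph{walk} follows edges $i\to j$ with $\lambda_{i,j}>0$ and contains $\star$ only at its ends. In comparisons, we regard $\star$ as smaller than every node. Direct expansion gives
\begin{equation}\label{eq:three}
Q_{i,j}=Q_{i,b}+Q_{b,j}+\ip{u_b-u_i}{g_j-g_b},\qquad i,b,j\in I^\star.
\end{equation}

\begin{lem}\label{lem:short}
Suppose every interior node $b$ of a walk from $i$ to $j$ satisfies $j<b<N$. Then $Q_{i,j}=0$, and all interior nodes are inactive.
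\end{lem}
\begin{proof}
For $j<b<N$, \eqref{eq:S2} gives $\ip{\eta_b}{g_j}=0$ and $\ip{\eta_b}{g_b}=\ip{\xi_b}{\tg_b}=d_b\gamma_b$. Summing \eqref{eq:three} over its first index with the weights $\lambda_{a,b}$ and using \eqref{eq:S1}, we get
\[
\sum_{a\in I^\star}\lambda_{a,b}Q_{a,j}+d_b\gamma_b=K_{b,b}Q_{b,j}.
\]
So if $Q_{b,j}=0$, then $b$ is inactive and $Q_{a,j}=0$ for every predecessor $a$ of $b$. The last edge of the walk has $Q=0$ by \eqref{eq:S1}. Now proceed backward along the walk.
\end{proof}

Every node has a predecessor. So Lemma~\ref{lem:short} shows that the chain started at an active node $k$ reaches $N$ before it reaches $\star$ or any node below $k$. Thus
\begin{equation}\label{eq:forward}
t_k=Y_{k-1}\quad\text{and}\quad p^j_k=p_j\ \ (j<k)\qquad\text{for active }k.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:benign}}

We first show that
\begin{equation}\label{eq:star}
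Q_{\star,N}=0,\qquad\text{and}\qquad Q_{\star,k}=0,\quad y_k>0\quad\text{for every active }k.
\end{equation}

\paragraph{Proof of \eqref{eq:star} for the function value.}
If $\kappa=1$, then $\eta_N=\xi_N-Fg_N=\sum_{j\in I^\star}\lambda_{N,j}(g_N-g_j)$. Summing \eqref{eq:three} with $b=N$ gives
\[
0\le\sum_{i,j}\lambda_{i,N}\lambda_{N,j}Q_{i,j}=-\|\eta_N\|^2.
\]
Hence $\xi_N=Fg_N$. So $g_N$ is orthogonal to all earlier gradients, and $N$ is active. Moreover, $0=\ip{\eta_N}{g_N}=\gamma_N\sum_j\lambda_{N,j}$, so no edge leaves $N$. Thus $d_N=F$, and $p_k=0$ and $Y_k=1$ for $k<N$. By \eqref{eq:tight}, $y_k>0$ for every active $k$. So there is a walk from $\star$ to $k$ with interior in $[k+1:N-1]$, and Lemma~\ref{lem:short} gives $Q_{\star,k}=0$.

\paragraph{Proof of \eqref{eq:star} for the gradient norm.}
If $\kappa=0$, then a shortest walk from $N$ to $\star$ gives $\phi_N=Q_{N,\star}=0$. Setting $\omega_l=0$ for inactive $l$, we get from \eqref{eq:gram} that
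\begin{equation}\label{eq:delta}
Q_{\star,j}-Q_{N,j}=\ip{u_N}{g_j}=\sum_lp^l_j\,\omega_l.
\end{equation}
We claim that all $\omega_l$ vanish. Otherwise, let $k$ be the first node with $\omega_k\ne0$, so that $Q_{\star,k}-Q_{N,k}=\omega_k$.

Suppose $\omega_k<0$. Then $Q_{N,k}>0$, so $k<N$, and Lemma~\ref{lem:short} gives $p_k=0$. This contradicts \eqref{eq:omega}.

Suppose $\omega_k>0$. Then $Q_{\star,k}>0$, so no walk from $\star$ to $k$ has its interior in $[k+1:N-1]$. Start the chain with the weights $c$, and let $\alpha$ be the total weight of the trajectories that reach $N$ without visiting $[0:k]$. Then $y_k=\alpha p_k$. So \eqref{eq:omega} gives
\[
p_k>0,\qquad\alpha\overline X_k>F\,\overline Y_k,
\]
and in particular $\alpha>0$. Let $b>k$ be the smallest node that any of these trajectories visits up to its arrival at $N$. By Lemma~\ref{lem:short}, $Q_{\star,b}=0$. Also $p^k_b>0$, because $b$ can reach $N$ without visiting $[0:k]$ and $p_k>0$.

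Now let $k<l\le b$. On arrival at $N$, each of these trajectories has either entered $[0:l]$ at $l$, or has not yet entered $[0:l]$ and will do so at $l$ with probability $p_l$. Hence $y_l\ge\alpha p_l$. By \eqref{eq:omega} and the monotonicity of $\overline X$ and $\overline Y$, we get $\omega_l\ge0$. Then \eqref{eq:delta} gives $Q_{\star,b}\ge p^k_b\omega_k>0$, a contradiction. This proves the claim.

So $Q_{\star,j}=Q_{N,j}$ for all $j$, and in particular $Q_{\star,N}=0$. Let $k$ be active. If $y_k=0$, then $\omega_k=0$ forces $p_k=0$, which contradicts \eqref{eq:tight}. So $y_k>0$, and some walk from $\star$ or from $N$ reaches $k$ with interior in $[k+1:N-1]$. By Lemma~\ref{lem:short}, $Q_{\star,k}=0$.

\paragraph{Inactive nodes make no progress.}
The rest of the argument covers both measures. Let $\psi_j=Q_{\star,j}\ge0$. For $b<N$, summing \eqref{eq:three} with $i=\star$ and the weights $\lambda_{b,j}$ gives
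\begin{equation}\label{eq:psi}
(K^\top\psi)_b=\ip{u_b}{\xi_b}=d_b\gamma_b(y_b-1)-\sum_{l>b}\gamma_ly_l\sum_j\lambda_{b,j}p^l_j.
\end{equation}
This is nonpositive for inactive $b$. By \eqref{eq:star} and the maximum principle, $\psi=0$ on $S$. So \eqref{eq:psi} vanishes for every $b<N$.

The node $N$ is active. We have seen this for $\kappa=1$. For $\kappa=0$, a last active node $k$ exists because $g_N\ne0$. If $k<N$, then \eqref{eq:psi} gives $y_k=1$. The vector $z$ of \eqref{eq:zk} then has $z_k=z_N=0$, and $z\ge0$ by the maximum principle. This gives $d_k=(Kz)_k\le0$, which is false.

Next, $t_b=0$ for every inactive $b$. Otherwise, take the largest inactive $b$ with $t_b>0$. By \eqref{eq:tk}, there is a walk $b\to j\to\dots\to N$ whose nodes after $b$ all exceed $b$. The smallest of them, $l$, has $t_l>0$, so it is active. It also has $p^l_j>0$. Then \eqref{eq:psi} is negative, a contradiction. By \eqref{eq:incr}, the pair $(X_k,Y_k)$ changes only at active nodes.

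\paragraph{Active nodes are not skipped.}
We show that $r^k_k=X_k$ for every active $k$. This is clear for $k=N$. Let $k<N$, and suppose $r^k_a>0$ for some $a<k$. Then there is a walk without repeated nodes from $a$ to $N$ whose nodes after $a$ all exceed $k$. The smallest of them, $l$, has $t_l>0$, so it is active. By Lemma~\ref{lem:short}, $Q_{a,l}=0$.

By \eqref{eq:gram} and \eqref{eq:forward}, $g_l-g_k$ is orthogonal to $g_0,\dots,g_{k-1}$, and $u_k-u_a+\tg_k$ lies in the span of these vectors. So \eqref{eq:three} gives
\[
Q_{a,l}\ge\ip{u_k-u_a}{g_l-g_k}=\gamma_k(1-p_k)=\gamma_kY_k/Y_{k-1}>0,
\]
a contradiction.

\paragraph{The recursion.}
Let $n+1$ be the number of active nodes. At each of them, $t_k=Y_{k-1}$ and $t_kd_k=X_k$. Multiplying \eqref{eq:tight} by $t_k^2$ gives
\begin{equation}\label{eq:rec}
(X_k-X_{k-1})^2+F(Y_k-Y_{k-1})^2=2X_kY_{k-1},\qquad X_k>X_{k-1}.
\end{equation}
The sequence starts with $X_{-1}=0$ and ends at $(X_N,Y_N)=(F,0)$.

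If $\kappa=1$, then $Y_k=1$ for $k<N$. So \eqref{eq:rec} is the recursion \eqref{eq:AT}, and $F=T_n$.

If $\kappa=0$, then $\omega_k=0$, \eqref{eq:omega}, and \eqref{eq:incr} show that $X_k^2+FY_k^2$ is constant, and hence equal to $F^2$. Write
\[
X=F\,\frac{1-\rho^2}{1+\rho^2},\qquad Y=\sqrt F\,\frac{2\rho}{1+\rho^2},\qquad\rho\in[0,1].
\]
Then $\rho$ decreases strictly from $1$ to $0$ in $n+1$ steps, and \eqref{eq:rec} becomes \eqref{eq:lemni} with $\sqrt F$ in place of $\Omega_n$. So $F=\Omega_n^2$.

In both cases, Lemma~\ref{lem:known} gives $1/(2F)=\cR^\star(\cM_n)$. The last claim of the theorem holds because $\cR^\star(\cM_n)$ is nonincreasing in $n$.\qed

\section{Conclusion}

We have shown that constructing an optimal FSFOM is hard in the most classical setup of first-order optimization. Unless $\mathrm P=\mathrm{NP}$, no reformulation can solve the outer problem in polynomial time for all sparsity patterns, or approximate it nontrivially for all linear subspaces. For polytopes, the outer problem is exactly as hard as the general QCQPs to which BnB-PEP reduces it. For unrestricted methods, on the other hand, stationarity and a comparison with the previous horizon certify global optimality.

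Several questions remain open. The gap in Theorem~\ref{thm:sparse} is inverse polynomial, and we do not know whether a constant gap is hard for sparsity patterns. Our hardness results take the class of methods as input, so they say nothing about the single family of gradient descent. Theorem~\ref{thm:benign} does not cover the strongly convex and nonconvex setups in which \cite{BnB} also observed local solutions to be optimal, nor any additional stationary points that the Cholesky substitution may create.

\begin{thebibliography}{99}\small

\bibitem{AAM22} M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow. The art gallery problem is $\exists\rl$-complete. \emph{Journal of the ACM}, 69(1), 2022.

\bibitem{AP25} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. \emph{Mathematical Programming}, 2025.

\bibitem{BT97} V.~Blondel and J.~N. Tsitsiklis. NP-hardness of some linear control design problems. \emph{SIAM Journal on Control and Optimization}, 35(6):2118--2127, 1997.

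\bibitem{BS00} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{BnB} S.~Das Gupta, B.~P.~G. Van Parys, and E.~K. Ryu. Branch-and-bound performance estimation programming: A unified methodology for constructing optimal optimization methods. \emph{Mathematical Programming}, 204:567--639, 2024.

\bibitem{Dro17} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 39:1--16, 2017.

\bibitem{DT14} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GJP26} B.~Grimmer, S.~Jo, and C.~Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.

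\bibitem{JH26} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

\bibitem{KHG25} Y.~Kamri, J.~M. Hendrickx, and F.~Glineur. Numerical design of optimized first-order algorithms. arXiv:2507.20773, 2025.

\bibitem{KF16} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Mathematical Programming}, 159:81--107, 2016.

\bibitem{KF18} D.~Kim and J.~A. Fessler. Generalizing the optimized gradient method for smooth convex minimization. \emph{SIAM Journal on Optimization}, 28(2):1920--1950, 2018.

\bibitem{KRD26} H.~Kim, E.~K. Ryu, and S.~Das Gupta. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407, 2026.

\bibitem{Ram97} M.~V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Mathematical Programming}, 77:129--162, 1997.

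\bibitem{Sha26} D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

\bibitem{TZL23} Y.~Tang, Y.~Zheng, and N.~Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. \emph{Mathematical Programming}, 202:399--444, 2023.

\bibitem{TD23} A.~B. Taylor and Y.~Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Mathematical Programming}, 199:557--594, 2023.

\bibitem{THG17} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161:307--345, 2017.

\bibitem{WB68} J.~C. Willems and R.~W. Brockett. Some new rearrangement inequalities having application in stability analysis. \emph{IEEE Transactions on Automatic Control}, 13(5):539--549, 1968.

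\bibitem{YL26} Y.~Ye and K.~Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

\end{thebibliography}
\end{document}
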